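# The Optimal Worst-Case Sampling Rate for Operators of Given Bandwidth and Spreading Area

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how sparse a weighted delta train can be made, in the worst case, if it is to stably identify the operators with a given compact spreading support. If the support has area at most $\Delta<1$ and vertical sections of measure at most $B$, then every sampling rate above $(B/\Delta)\log(1/(1-\Delta))$ is sufficient, whatever its shape. For every smaller rate there is such a support that no delta train of that rate identifies stably. The construction also gives sparse windows for finite Gabor systems. For prime $L$ and fixed $\Delta<1$, any prescribed set of at most $\Delta L$ time-frequency shifts, with at most $K$ shifts at each delay, is linearly independent for some window with $O(K+\log L)$ nonzero entries. This order is optimal for $2\le K\le\Delta L$.**

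## I. Introduction

### A. Operator Sampling

A time-varying channel is measured by sending a known signal through it and recording the response. When the signal is a train of impulses, one wants to know how many impulses per unit time are needed. For a multiplication operator this is the classical sampling problem, and the answer is the bandwidth. This paper finds the worst-case answer for general bandlimited operators.

We write a Hilbert-Schmidt operator $H$ on $L^2(\mathbf R)$ in terms of its *spreading function* $\eta_H$,
$$Hf(x)=\iint\eta_H(t,\nu)\,e^{2\pi i\nu(x-t)}f(x-t)\,d\nu\,dt,$$
so that $\|H\|_{HS}=\|\eta_H\|_2$. For bounded measurable $S\subseteq\mathbf R^2$, the space $OPW(S)$ consists of those $H$ with $\eta_H=0$ almost everywhere outside $S$. We write $S_t=\{\nu:(t,\nu)\in S\}$ and call $B(S)=\sup_t|S_t|$ the *bandwidth* of $S$.

A *delta train* is a sum $g=\sum_{\lambda\in\Lambda}v_\lambda\delta_\lambda$ with $\Lambda\subseteq\mathbf R$ locally finite and all $v_\lambda\ne0$. Its *sampling rate* is the lower Beurling density
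$$D^-(\Lambda)=\liminf_{R\to\infty}\,\inf_x\frac{\#(\Lambda\cap[x,x+R])}{R}.$$
The response of $H\in OPW(S)$ is the locally finite sum
$$Hg(x)=\sum_{\lambda\in\Lambda}v_\lambda\int\eta_H(x-\lambda,\nu)\,e^{2\pi i\nu\lambda}\,d\nu.\tag{1}$$
We say that $g$ *stably identifies* $OPW(S)$ if there are $C_1,C_2>0$ with
$$C_1\|\eta_H\|_2\le\|Hg\|_2\le C_2\|\eta_H\|_2\qquad(H\in OPW(S)).$$
For $c\in\mathbf C^L$, extended periodically, put $g_c=\sum_nc_n\delta_{n/\sqrt L}$. Its rate is $\|c\|_0/\sqrt L$, where $\|c\|_0$ counts the nonzero entries in one period.

Following Kailath [8] and Bello [3], it was proved in [9] and [16] that compact supports of area less than one admit periodic identifiers. Pfander and Walnut [17, Theorem 10] then showed that, for a class of supports of area less than $\Delta$ and all large primes $L$, one can take $\|c\|_0\le\Delta L$.

The closest earlier work is their subsequent paper [18]. There the essential supremum of $|S_t|$ is shown to be a lower bound for the rate when $S$ is closed and $\Lambda$ is separated [18, Theorem 1.6]. The sufficient rate in [18, Section II-E] is about $|S|/T$, where $T$ is the mesh of a grid that resolves $S$. It therefore depends on the shape of $S$, and is not bounded in terms of area and bandwidth.

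Our main result removes the dependence on shape and gives the best constant. Let
$$\varphi(\Delta)=\frac1\Delta\log\frac1{1-\Delta}=1+\frac\Delta2+\frac{\Delta^2}3+\cdots,\qquad0\le\Delta<1.$$

**Theorem 1.** Let $B>0$ and $0<\Delta<1$.

(1) Suppose that $D>B\varphi(\Delta)$, and let $\mathcal S$ be a finite family of compact sets with $|S|\le\Delta$ and $B(S)\le B$. For every sufficiently large integer $L$ there is $c\in\mathbf C^L$ with $\|c\|_0\le D\sqrt L$ such that $g_c$ stably identifies $OPW(S)$ for each $S\in\mathcal S$.

(2) Suppose that $0<D<B\varphi(\Delta)$. There is a compact set $S$ with $|S|=\Delta$ and $B(S)=B$ such that no delta train of rate at most $D$ stably identifies $OPW(S)$.

Thus the bandwidth is nearly a sufficient rate when the area is small, and any rate above $(2\log2)B\approx1.39B$ suffices when the area is at most $1/2$. As $\Delta\to1$, the worst-case rate diverges logarithmically. Part (2) assumes neither periodicity nor separation of the train.

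In Section V we prove a finer form of Theorem 1. We also deduce that the bound $\|c\|_0\le\Delta L$ of [17, Theorem 10] can be replaced by $O(\sqrt L)$, with no primality assumption.

### B. Gabor Matrices

**Definition 2.** Let $\omega=e^{2\pi i/L}$, $c\in\mathbf C^L$ and $\Gamma\subseteq\mathbf Z_L^2$. The *Gabor submatrix* $G_\Gamma(c)$ has the columns
$$(c_{r-q}\,\omega^{rm})_{r\in\mathbf Z_L},\qquad(q,m)\in\Gamma.$$
We call $q$ the *delay* of the column, and set
$$P_q=\{m:(q,m)\in\Gamma\},\qquad\tau_q=|P_q|,\qquad Q=\{q:\tau_q>0\}.$$
Let $\mu(\Gamma)$ be the least $\|c\|_0$ for which the columns of $G_\Gamma(c)$ are linearly independent.

A generic window makes every choice of $L$ columns independent. This is due to Lawrence, Pfander and Walnut [11] for prime $L$, and to Malikiosis [12] in general. For sparse windows the following is known.

**Theorem 3.** [17, Theorems 7 and 9] Let $L$ be prime and $1\le\|\tau\|_1\le L$. Then
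$$\|\tau\|_\infty\le\mu(\Gamma)\le\|\tau\|_1-\|\tau\|_0+1.$$
Moreover, for $N\le L$ a generic window supported on $\{0,\dots,N-1\}$ makes every choice of $N$ columns independent.

In operator sampling the lower bound here is typically of order $\sqrt L$ and the upper bound of order $L$. We show in Section IV that the lower bound has the correct order, up to a necessary additive term $\log L$, as long as $\|\tau\|_1/L$ stays away from one.

Two classical results are used repeatedly.

- *Chebotarëv's Theorem* (see [19]). If $L$ is prime, every square submatrix of $(\omega^{rm})_{r,m\in\mathbf Z_L}$ is invertible.
- *McDiarmid's inequality* [13]. Let $Z$ be a function of $n$ independent random variables that changes by at most $b$ when one variable is changed. For $y>0$, each of the events $Z\ge\mathbf EZ+y$ and $Z\le\mathbf EZ-y$ has probability at most $e^{-2y^2/(nb^2)}$.

### C. From Operators to Gabor Matrices

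We recall the reduction of [16], [18] in the form we need. Let $g=\sum_nc_n\delta_{nT}$ with $c$ of period $L$, and put $\Omega=1/(TL)$. For $(t,\nu)\in[0,T)\times[0,\Omega)$ define
$$\Gamma(t,\nu)=\{(q,m)\in\mathbf Z^2:(t+qT,\nu+m\Omega)\in S\}.$$
Let $z(t,\nu)$ be the vector with entries
$$z_{q,m}=\omega^{-qm}e^{-2\pi i\nu qT}\eta_H(t+qT,\nu+m\Omega),\qquad(q,m)\in\Gamma(t,\nu).$$
By (1), for $r\in\mathbf Z$,
$$Hg(t+rT)=\int_0^\Omega e^{2\pi i\nu rT}\big(G_{\Gamma(t,\nu)}(c)\,z(t,\nu)\big)_{r\bmod L}\,d\nu.$$
Parseval's identity, applied on each residue class of $r$ modulo $L$, gives
$$\|Hg\|_2^2=\Omega\int_0^T\!\!\int_0^\Omega\|G_{\Gamma(t,\nu)}(c)\,z(t,\nu)\|^2\,d\nu\,dt,\qquad\|\eta_H\|_2^2=\int_0^T\!\!\int_0^\Omega\|z(t,\nu)\|^2\,d\nu\,dt.\tag{2}$$

Since $S$ is bounded, only finitely many patterns $\Gamma(t,\nu)$ occur. Hence $g$ stably identifies $OPW(S)$ exactly when almost all of the matrices in (2) have independent columns. The same condition is equivalent to injectivity of $H\mapsto Hg$. For these periodic trains, then, stable identification agrees with the notion used in [17].

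## II. Allocating Rows to Delays

We prove independence by giving each delay its own set of rows, on which it dominates all other delays. This is related to the isolation of a monomial in a determinant, as in [11] and [12].

### A. A Criterion for Full Rank

Fix *positions* $a_1,\dots,a_k\in\mathbf Z_L$, real *weights* $w_1,\dots,w_k$, and real *offsets* $u_q$ for $q\in Q$. Each pair $(q,i)$ *bids* the amount $u_q+w_i$ for the row $q+a_i$. We say that $q$ *wins* the row $r$ if one of its bids for $r$ is positive and strictly exceeds every other bid for $r$. Let $Z_q$ be the set of rows won by $q$. These sets are disjoint.

With $e_a$ denoting the standard basis vectors, put
$$c(\beta)=\sum_{i=1}^ke^{\beta w_i}e_{a_i}.$$
This window has at most $k$ nonzero entries and does not depend on the offsets.

**Lemma 4.** Suppose that $(\omega^{rm})_{r\in Z_q,\,m\in P_q}$ has rank $\tau_q$ for every $q\in Q$. Then $G_\Gamma(c(\beta))$ has independent columns for all sufficiently large $\beta$.

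*Proof:* Keep only the rows in $\bigcup_qZ_q$, and let $b_r$ be the winning bid for the row $r$. Multiply row $r$ by $e^{-\beta b_r}$ and each column of delay $q$ by $e^{\beta u_q}$. The entry in position $(r,(q,m))$ becomes
$$\omega^{rm}\sum_{i:\,q+a_i=r}e^{\beta(u_q+w_i-b_r)}.$$
As $\beta\to\infty$, this tends to $\omega^{rm}$ if $r\in Z_q$ and to $0$ otherwise. The limit is block diagonal with independent columns, and independence is an open condition. ∎

### B. Random Positions

With random positions, a set $X$ of delays bids for a fraction of about $1-e^{-k|X|/L}$ of the rows. The next result says that any demands which respect these limits, with a small margin, can be met simultaneously.

The hypothesis has the form of Hall's condition and of Border's condition for auctions [5]. The offsets come from the convex minimization familiar from semi-discrete optimal transport [2]. The concentration step uses a Lipschitz extension, as in [6].

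**Proposition 5.** Let $L\ge2$ be any integer, let $1\le k\le L$, and let $Q\subseteq\mathbf Z_L$ be nonempty. Put
$$h=\frac{2k|Q|}L+3\log L,\qquad s=1+(h+1)\sqrt{k\log L}.$$
Suppose that the positive numbers $n_q$ satisfy
$$\sum_{q\in X}(n_q+s)\le L\big(1-e^{-k|X|/L}\big)\qquad\text{for all }X\subseteq Q.\tag{3}$$
Let the pairs $(a_i,w_i)$, $1\le i\le k$, be independent and uniform on $\mathbf Z_L\times[0,1]$. There are deterministic offsets $u_q$ such that, with probability at least $1-2/L$, we have $|Z_q|\ge n_q$ for every $q\in Q$.

*Proof:* We first choose the offsets. Fix a row $r$. The elements $q_i=r-a_i$ are independent and uniform. Put $x_q=(n_q+s)/L$ and $x(X)=\sum_{q\in X}x_q$, and define on $\mathbf R^Q$
$$V(u)=\max\big(\{0\}\cup\{u_{q_i}+w_i:q_i\in Q\}\big),\qquad F(u)=\mathbf EV(u)-\sum_qx_qu_q.$$
The function $F$ does not depend on $r$. For nonempty $X\subseteq Q$, (3) gives
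$$p(X):=\mathbf P(\text{some }q_i\in X)=1-(1-|X|/L)^k>x(X).$$
Let $\gamma>0$ be the least of the numbers $x_q$ and $p(X)-x(X)$ for such $X$. Write $X_y=\{q:u_q>y\}$. Since $w_i\ge0$,
$$F(u)\ge\int_0^\infty\big(p(X_y)-x(X_y)\big)\,dy+\sum_qx_q\max(-u_q,0)\ge\gamma\|u\|_\infty.$$
So the continuous function $F$ attains its minimum.

For fixed $u$, the bids for $r$ are almost surely distinct and nonzero. In that case $\partial V/\partial u_q$ exists and is the indicator that $q$ wins $r$. As $V$ is $1$-Lipschitz in each variable, dominated convergence gives
$$\partial F/\partial u_q=\mathbf P(q\text{ wins }r)-x_q.$$
Take $u$ to be a minimizer. Summing over $r$, we obtain $\mathbf E|Z_q|=n_q+s$.

We now prove concentration. Call a configuration $y=((a_i,w_i))_{i\le k}$ *good* if every translate of $Q$ contains $a_i$ for at most $h$ indices $i$. For one translate this number of indices is binomial with mean $k|Q|/L$. By the exponential Markov inequality, it exceeds $h$ with probability at most
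$$e^{(e-1)k|Q|/L-h}\le L^{-3}.$$
Hence $y$ fails to be good with probability at most $L^{-2}$.

Fix $q$ and write $N(y)=|Z_q|$, so that $0\le N\le k$. Let $y,y'$ be good configurations that differ on a set $J$ of indices. Suppose that a row is won by the bid $(q,i)$ in $y$, but is not won by $q$ in $y'$. Then either $i\in J$, or in $y'$ that row receives a bid $(q',j)$ with $j\in J$. In the second case $a_i\in a_j'-q+Q$, which allows at most $h$ indices $i$ for each $j$. By symmetry,
$$|N(y)-N(y')|\le(h+1)|J|.$$

With $d$ the Hamming distance, define
$$\widetilde N(y)=\min\Big\{k,\ \min_{y'\text{ good}}\big(N(y')+(h+1)d(y,y')\big)\Big\}.$$
This function is measurable, since its level sets are semialgebraic in the weights. It takes values in $[0,k]$ and equals $N$ on good configurations. It changes by at most $h+1$ when one pair $(a_i,w_i)$ is changed. Therefore
$$\mathbf E\widetilde N\ge\mathbf EN-kL^{-2}\ge n_q+(h+1)\sqrt{k\log L},$$
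and McDiarmid's inequality gives $\mathbf P(\widetilde N<n_q)\le L^{-2}$. Adding these probabilities over $q$, together with the probability that $y$ is not good, gives at most $2/L$. ∎

## III. Obstructions to Sparse Sampling

For measurable $Y\subseteq\mathbf R$, put
$$d^-(Y)=\liminf_{R\to\infty}\,\inf_x\frac{|Y\cap[x,x+R]|}R.$$
A *step set* is a finite union of bounded rectangles with sides parallel to the axes.

### A. A Necessary Density Condition

The response to a delta train must occupy a fraction of the time axis at least equal to the spreading area. Our proof adapts Landau's trace argument [10], using biorthogonal functions in the spirit of [15].

**Proposition 6.** Let $E\subseteq\mathbf R$ be measurable and let $S\subseteq E\times\mathbf R$ be a step set. If a delta train supported on $\Lambda$ stably identifies $OPW(S)$, then $d^-(\Lambda+E)\ge|S|$.

*Proof:* Let $\Phi:L^2(S)\to L^2(\mathbf R)$ be the map $\eta_H\mapsto Hg$, with lower and upper bounds $C_1,C_2$. By (1), every function in its range vanishes outside $\Lambda+E$. Up to a null set, $S$ is a disjoint union of open rectangles $R_j$, of width $\ell_j$ and height $\ell_j'$.

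Write $\psi_{y,\xi}(t,\nu)=e^{2\pi i(\xi t-y\nu)}\psi(t,\nu)$. For $\psi\in C_c^\infty(R_j)$, integration by parts in $\nu$ and differentiation in (1) give
$$(x-y)\,\Phi\psi_{y,\xi}=\Phi\Big[\Big(t\psi-\frac{\partial_\nu\psi}{2\pi i}\Big)_{y,\xi}\Big],\qquad\Big(\frac d{dx}-2\pi i\xi\Big)\Phi\psi_{y,\xi}=\Phi\big[(\partial_t\psi)_{y,\xi}\big].$$
The right sides are bounded in $L^2$, uniformly in $y$ and $\xi$. Consequently the $L^2$ norm of $\Phi\psi_{y,\xi}$ outside $[y-b,y+b]$ tends to zero as $b\to\infty$, uniformly in $y,\xi$. So does the norm of its Fourier transform outside $[\xi-b,\xi+b]$.

Since $\Phi$ is bounded, approximation in $L^2$ extends this conclusion to $\psi^j=|R_j|^{-1/2}\chi_{R_j}$. Fix $0<\varepsilon<C_1/3$, and choose $b$ so that all these tails, for the functions $\psi^j$, are at most $\varepsilon$.

Let $I,J$ be long intervals. The functions $\psi^j_{y,\xi}$ with $y\in I\cap(\mathbf Z/\ell_j')$ and $\xi\in J\cap(\mathbf Z/\ell_j)$ are orthonormal. Their number $N$ satisfies
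$$N\ge\sum_j(\ell_j'|I|-1)(\ell_j|J|-1).$$
Denote their images under $\Phi$ by $f_1,\dots,f_N$. These are linearly independent, and the biorthogonal basis $(\tilde f_n)$ of their span satisfies $\|\tilde f_n\|\le1/C_1$.

Let $I',J'$ be $I,J$ enlarged by $b$ at both ends, and let $Y=(\Lambda+E)\cap I'$. Let $\Pi$ be the orthogonal projection onto the functions with spectrum in $J'$. The operator $\mathcal K=\chi_Y\Pi\chi_Y$ is positive and has trace $|Y||J'|$. The tail bounds give $\|\mathcal Kf_n-f_n\|\le3\varepsilon$. The trace of $\mathcal K$ is at least that of its compression to the span of the $f_n$, so
$$|Y||J'|\ge\sum_n\langle\mathcal Kf_n,\tilde f_n\rangle\ge(1-3\varepsilon/C_1)N.$$
Divide by $|J|$ and let $|J|\to\infty$ to get
$$|(\Lambda+E)\cap I|+2b\ge(1-3\varepsilon/C_1)\Big(|S||I|-\sum_j\ell_j\Big).$$
This holds for every long interval $I$. Let $|I|\to\infty$ and then $\varepsilon\to0$. ∎

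### B. Sets of Delays That Cover Poorly

There are sets whose translates cannot be arranged much more efficiently than at random. The use of random sets for this purpose goes back to Newman [14]; see also [4]. We need a version for partial coverings of the line.

**Lemma 7.** Given $\ell,D,\varepsilon>0$, there is a finite union $E$ of bounded intervals, with $|E|=\ell$, such that every locally finite $\Lambda$ with $D^-(\Lambda)\le D$ satisfies
$$d^-(\Lambda+E)\le1-e^{-D\ell}+\varepsilon.$$

*Proof:* Put $z=D\ell$. By dilation, it suffices to find $E$ of any positive measure such that the conclusion holds whenever $D^-(\Lambda)\le z/|E|$.

Let $0<\sigma<\theta<1$, and choose $k_0$ with $(1-\theta)^{k_0}\le\sigma$. Form $U\subseteq\mathbf Z_n$ by keeping each element independently with probability $\theta$. If $|A|\le k_0$, then $|A+U|$ has mean $n(1-(1-\theta)^{|A|})$. By McDiarmid's inequality, it exceeds this mean by $\sigma n$ with probability at most $e^{-2\sigma^2n/k_0^2}$. There are at most $(n+1)^{k_0}$ such sets $A$.

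For large $n$ we can therefore fix $U$ with $|U|\ge(\theta-\sigma)n$ and
$$|A+U|/n\le1-(1-\theta)^{|A|}+\sigma\qquad\text{for all }A\subseteq\mathbf Z_n.\tag{4}$$
Indeed, for $|A|>k_0$ the right side is at least one.

Let $E_\infty=\{x:\lfloor nx\rfloor\bmod n\in U\}$. For a positive integer $p$, put $E=E_\infty\cap[0,p)$, so that $|E|\ge p(\theta-\sigma)$. On an interval $[j,j+1)$ with $j\in\mathbf Z$, the set $\Lambda+E$ is contained in $\Lambda_j+E_\infty$, where $\Lambda_j=\Lambda\cap(j-p,j+1)$.

For $0\le x_0<1/n$ and $0\le r<n$, the point $j+x_0+r/n$ lies in $\Lambda_j+E_\infty$ exactly when $r\in A+U$, where
$$A=\{-\lfloor n(x_0-\lambda)\rfloor\bmod n:\lambda\in\Lambda_j\}.$$
Applying (4) and integrating over $x_0$ gives
$$|(\Lambda+E)\cap[j,j+1)|\le1-(1-\theta)^{\#\Lambda_j}+\sigma.$$

Each $\lambda$ belongs to at most $p+1$ of the sets $\Lambda_j$. If $D^-(\Lambda)\le z/|E|$, there are thus arbitrarily long runs of indices $j$ on which $\#\Lambda_j$ has average at most $(p+1)z/|E|+o(1)$. By concavity,
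$$d^-(\Lambda+E)\le1-(1-\theta)^{\frac{(p+1)z}{p(\theta-\sigma)}}+\sigma.$$
The right side is less than $1-e^{-z}+\varepsilon$ once $\theta$, $\sigma/\theta$ and $1/p$ are small enough. ∎

## IV. Sparse Windows for Gabor Submatrices

**Theorem 8.** Let $0<\Delta<1$.

(1) If $L$ is prime, $\|\tau\|_1\le\Delta L$ and $\|\tau\|_\infty\le K$, then
$$\mu(\Gamma)\le\left\lceil\frac{(\sqrt K+\sqrt{2\log L})^2}{1-\Delta}\right\rceil.$$

(2) For every large $L$ there is $\Gamma$ with $\|\tau\|_1\le\Delta L$, $\|\tau\|_\infty=2$ and
$$\mu(\Gamma)>\frac{\log L}{2\log(4/\Delta)}.$$

In particular, for fixed $\Delta$, large primes $L$ and integers $2\le K\le\Delta L$, the largest value of $\mu(\Gamma)$ under the hypotheses of (1) is of order $K+\log L$.

*Proof:* (1) We run the greedy selection of [11] along random positions. Let $k$ be the stated bound, and draw $a_1,\dots,a_k$ independently and uniformly. At step $i$, each $q$ that holds fewer than $\tau_q$ rows takes the row $q+a_i$, unless that row was taken earlier. Distinct delays address distinct rows within a step.

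At most $\Delta L$ rows are ever taken. So, given the past, $q+a_i$ is free with probability at least $1-\Delta$. The number of steps at which $q+a_i$ is free therefore stochastically dominates a binomial variable with mean $M=k(1-\Delta)$. By Chernoff's bound, $q$ ends with fewer than $\tau_q$ rows with probability at most
$$e^{-(M-K)^2/(2M)}<1/L.$$
Hence, for some choice of positions, every $q\in Q$ obtains $\tau_q$ rows. Let $i(q)$ be the step at which it takes its last one.

Set $w_i=4^{-i}$ and $u_q=-w_{i(q)}/2$. If $q$ took the row $r$ at step $i$, then its bid $(q,i)$ is at least $w_i/2$. Any other bid $(q',i')$ for $r$ has $i'\ne i$. If $i'>i$, that bid is less than $w_i/4$. If $i'<i$, then $q'$ passed over a free row, so $i'>i(q')$ and the bid is negative. Thus $q$ wins every row it took. Chebotarëv's Theorem and Lemma 4 finish the proof.

(2) Let $\theta=\Delta/4$ and $k=\lfloor\log L/(2\log(1/\theta))\rfloor$. We need a set $U\subseteq\mathbf Z_L$ with $|U|\le\Delta L/2$ that contains a translate of every $k$-element set. We use the random construction of [1].

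Keep each element with probability $\theta$. A given $k$-element set has at least $L/k^2$ disjoint translates, and $\theta^k\ge L^{-1/2}$. So the probability that some $k$-element set has no translate in $U$ is at most $L^ke^{-\sqrt L/k^2}$, which tends to zero. By Markov's inequality, $|U|\le\Delta L/2$ with probability at least $1/2$. The required set therefore exists.

Take $\Gamma=U\times\{0,1\}$. If $0<\|c\|_0\le k$, choose $x$ with $x+\operatorname{supp}c\subseteq U$. For every row $r$,
$$\sum_{a\in\mathbf Z_L}c_a\,c_{r-x-a}\,(\omega^{r-x-a}-\omega^a)=0,\tag{5}$$
because the substitution $a\mapsto r-x-a$ reverses the sign of the sum. This is a nontrivial linear relation among the columns $(x+a,1)$ and $(x+a,0)$, $a\in\operatorname{supp}c$. Hence $\mu(\Gamma)>k$.

For the final assertion, combine (1) and (2) with the bound $\mu\ge\|\tau\|_\infty$ of Theorem 3. ∎

When the number of delays is $O(L/K)$, as it is in operator sampling, we obtain the exact constant.

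**Theorem 9.** Fix $0<\Delta<1$ and $C_0\ge1$. Let $L\to\infty$ through primes, and let $K=K(L)$ be integers with $K/\log^3L\to\infty$ and $K/L\to0$. The maximum of $\mu(\Gamma)$ over all $\Gamma$ with
$$\|\tau\|_\infty\le K,\qquad\|\tau\|_1\le\Delta L,\qquad\|\tau\|_0\le C_0L/K$$
is $(\varphi(\Delta)+o(1))K$.

*Proof:* Let $D>\varphi(\Delta)$ and $k=\lfloor DK\rfloor$. In Proposition 5 we have $s=O(\sqrt K\log^{3/2}L)=o(K)$. For $X\subseteq Q$, the number $y=L^{-1}\sum_{q\in X}(\tau_q+s)$ is at most $\Delta+o(1)$, and also at most $(1+o(1))K|X|/L$. Hence, for large $L$,
$$\log\frac1{1-y}=y\,\varphi(y)\le\frac{k|X|}L.$$
This is (3) with $n_q=\tau_q$. Proposition 5, Chebotarëv's Theorem and Lemma 4 give $\mu(\Gamma)\le k$.

Now let $0<D<\varphi(\Delta)$, and choose $\varepsilon>0$ with $1-e^{-D\Delta}+\varepsilon<\Delta$. Take $E$ from Lemma 7 with $\ell=\Delta$. Put $\kappa=K/L$ and
$$Q=\{q\in\mathbf Z:[q\kappa,(q+1)\kappa)\subseteq E\}.$$
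Then $\kappa|Q|\le\Delta$ and $\kappa|Q|\to\Delta$. Once $K>\operatorname{diam}E$, the set $Q$ embeds in $\mathbf Z_L$, and $\Gamma=Q\times\{0,\dots,K-1\}$ satisfies the three constraints.

Suppose that $G_\Gamma(c)$ has independent columns, and let $A=\operatorname{supp}c$. All nonzero rows lie in $A+Q$, so $|A+Q|\ge K|Q|$. The set $\Lambda=\kappa(A+L\mathbf Z)$ has density $|A|/K$, and
$$d^-(\Lambda+E)\ge|A+Q|/L\ge\kappa|Q|=\Delta-o(1).$$
For large $L$, Lemma 7 forces $|A|>DK$. ∎

## V. Implications for Operator Sampling

### A. The Rate Attached to a Bandwidth Profile

For bounded measurable $S$ with $|S|<1$, define
$$\rho(S)=\sup_X\frac1{|X|}\log\frac1{1-|S\cap(X\times\mathbf R)|},$$
where $X\subseteq\mathbf R$ ranges over sets of finite positive measure. This quantity depends only on the distribution of the function $t\mapsto|S_t|$. The area $y=|S\cap(X\times\mathbf R)|$ is at most both $|S|$ and $B(S)|X|$, and $\log\frac1{1-y}=y\varphi(y)$. Therefore
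$$\rho(S)\le B(S)\,\varphi(|S|).\tag{6}$$

**Theorem 10.** Let $D>0$.

(1) Let $\mathcal S$ be a finite family of sets of area less than one. Suppose that each $S\in\mathcal S$ is either a step set with $\rho(S)<D$, or a compact set with $\max\{\rho(S),B(S)\}<D$. For every sufficiently large integer $L$ there is $c\in\mathbf C^L$ with $\|c\|_0\le D\sqrt L$ such that $g_c$ stably identifies $OPW(S)$ for all $S\in\mathcal S$.

(2) Let $S$ be a step set with $|S|<1$ and $\rho(S)>D$. One can cut $S$ into finitely many vertical strips and translate them horizontally, onto disjoint intervals of delays, so that no delta train of rate at most $D$ stably identifies $OPW(S')$ for the resulting set $S'$.

Such a rearrangement preserves $\rho$. So $\rho(S)$ is exactly the worst-case rate among the rearrangements of a step set $S$.

*Proof:* (1) *Reduction to step sets.* For compact $S$, let $S^n$ be the union of the half-open dyadic squares of side $2^{-n}$ that meet $S$. Then $S\subseteq S^n$ and $|S^n|\to|S|$. If $t_n\to t$, compactness shows that any open set containing $S_t$ contains $S^n_{t_n}$ for large $n$. It follows that $\limsup_nB(S^n)\le B(S)$.

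Fix a small $\kappa>0$. Treating the sets with $|X|\le\kappa$ and those with $|X|>\kappa$ separately gives, for large $n$,
$$\rho(S^n)\le\max\Big\{B(S^n)\,\varphi\big(\kappa B(S^n)\big),\ \rho(S)+\frac{|S^n|-|S|}{\kappa(1-|S^n|)}\Big\}.$$
Hence $\rho(S^n)<D$ for large $n$, and we may assume that $\mathcal S$ consists of step sets.

*Verification of* (3). Fix $S\in\mathcal S$ and write $\rho=\rho(S)$. After changing a null set,
$$S=\bigcup_jI_j\times F_j,$$
where the $I_j$ are disjoint half-open intervals and each $F_j$ is a finite union of half-open intervals. Below, $C$ denotes constants that depend only on $S$ and $D$.

Put $T=\Omega=1/\sqrt L$ and $k=\lfloor D\sqrt L\rfloor$. The patterns $\Gamma(t,\nu)$ lie in $[-C\sqrt L,C\sqrt L]^2$, so they embed in $\mathbf Z_L^2$ for large $L$. A pattern changes only when $t$ or $\nu$ passes the residue modulo $T$ of one of the finitely many endpoints. Thus there are at most $C$ patterns.

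Fix a nonempty pattern $\Gamma=\Gamma(t,\nu)$. Then
$$|Q|\le C\sqrt L,\qquad\tau_q\le|S_{t+qT}|\sqrt L+C.$$
The interval $I_j$ contains at most $|I_j|/T+1$ of the points $t+qT$. We can therefore assign to these points disjoint subintervals of $I_j$ of length
$$T'=\frac T{1+T/\min_i|I_i|}.$$
Given $X\subseteq Q$, put $x=|X|T\le C$. Applying the definition of $\rho$ to the union of the intervals assigned to $X$ gives
$$T'\sum_{q\in X}|S_{t+qT}|\le1-e^{-\rho x}.$$
Since $\sqrt L/T'\le L+C\sqrt L$ and $\sqrt L(1-e^{-\rho x})\le\rho|X|$, it follows that
$$\sum_{q\in X}\tau_q\le L(1-e^{-\rho x})+C|X|.$$

Choose $\rho<D_1<D$. For large $L$ we have $k|X|/L\ge D_1x$. As $x\le C$, there is $\gamma>0$, independent of $L$, with $e^{-\rho x}-e^{-D_1x}\ge2\gamma x$. Consequently
$$L\big(1-e^{-k|X|/L}\big)-\sum_{q\in X}\tau_q\ge(2\gamma\sqrt L-C)|X|.$$
Here the quantity $s$ in Proposition 5 is $O(L^{1/4}\log^{3/2}L)$. So (3) holds, for large $L$, with
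$$n_q=\tau_q+s_0,\qquad s_0=\lceil\gamma\sqrt L\rceil.$$
For suitable offsets, with probability at least $1-2/L$, every $q$ wins at least $\tau_q+s_0$ rows.

*Rank of the blocks.* Since $L$ may be composite, we use these surplus rows in place of Chebotarëv's Theorem. Fix $q$ and a set $I\subseteq\{1,\dots,k\}$ with $|I|\ge\tau_q+s_0$. Reveal the vectors
$$(\omega^{(q+a_i)m})_{m\in P_q},\qquad i\in I,$$
one at a time.

While their rank is less than $\tau_q$, choose a nonzero vector annihilated by all of those already revealed. The next one annihilates it only if $\omega^{q+a_i}$ is a root of a fixed nonzero polynomial of degree at most $C\sqrt L$. So, given the past, the rank fails to increase with probability at most $C/\sqrt L$.

A final rank less than $\tau_q$ requires at least $s_0$ such failures, which has probability at most $2^k(C/\sqrt L)^{s_0}$. The sum of these probabilities over all $q$ and $I$ is at most
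$$L\,4^k\,(C/\sqrt L)^{\gamma\sqrt L},$$
and this tends to zero because $k\le D\sqrt L$.

Thus the hypothesis of Lemma 4 holds for $\Gamma$ with probability $1-o(1)$. The number of patterns arising from $\mathcal S$ is bounded independently of $L$. One choice of $(a_i,w_i)$ therefore works for all of them, each pattern having its own offsets. For large $\beta$, the single window $c=c(\beta)$ gives independent columns for every pattern. The conclusion follows from (2).

(2) Choose $X$ and $\varepsilon>0$ with
$$|S\cap(X\times\mathbf R)|>1-e^{-D|X|}+\varepsilon.$$
Discard the part of $X$ outside $\bigcup_jI_j$, and replace each $X\cap I_j$ by a subinterval of $I_j$ of the same measure. The inequality persists, and $X$ is now a finite union of intervals.

Take $E$ from Lemma 7 with $\ell=|X|$. Up to endpoints, $X$ can be cut into finitely many intervals that reassemble to $E$. Move the corresponding strips of $S$ in the same way, and move the other strips to the right of $E$. Call the result $S'$.

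A stable identifier of $OPW(S')$ also stably identifies $OPW(S'\cap(E\times\mathbf R))$. By Proposition 6, its support satisfies
$$d^-(\Lambda+E)>1-e^{-D|E|}+\varepsilon.$$
By Lemma 7, its rate exceeds $D$. ∎

*Proof of Theorem 1:* Part (1) follows from Theorem 10(1), inequality (6), and the fact that $\varphi\ge1$ is increasing.

For part (2), the hypothesis $D<B\varphi(\Delta)$ means that $1-e^{-D\Delta/B}+\varepsilon<\Delta$ for some $\varepsilon>0$. Take $E$ from Lemma 7 with $\ell=\Delta/B$, and let $S=\overline E\times[0,B]$. A stable identifier has $d^-(\Lambda+E)\ge\Delta$ by Proposition 6, so its rate exceeds $D$. ∎

### B. Unknown Spreading Support

Identification with unknown support was studied in [7], [17] and [18]. As in [17], let $\mathcal H_\Sigma(\Delta)$ consist of the operators in $OPW([-\Sigma,\Sigma]^2)$ whose spreading support is covered by at most $\Sigma$ Jordan regions, of total area at most $\Delta-1/\Sigma$ and total boundary length at most $\Sigma$.

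**Corollary 11.** Let $\Sigma>1$ and $1/\Sigma<\Delta\le1$. For every sufficiently large integer $L$ there are $c\in\mathbf C^L$ and $C_1>0$ such that
$$\|c\|_0\le2\Sigma\,\varphi\Big(\Delta-\frac1{2\Sigma}\Big)\sqrt L$$
and $\|Hg_c\|_2\ge C_1\|H\|_{HS}$ for all $H\in\mathcal H_\Sigma(\Delta)$.

If $\Delta\le1/2$, one can instead arrange that $\|c\|_0\le2\Sigma\,\varphi(2\Delta-1/\Sigma)\sqrt L$ and
$$\|H_1g_c-H_2g_c\|_2\ge C_1\|H_1-H_2\|_{HS}\qquad(H_1,H_2\in\mathcal H_\Sigma(\Delta)).$$

*Proof:* Divide $[-\Sigma,\Sigma]^2$ into closed squares of side $\kappa$. A square that meets a Jordan region either lies inside it or meets its boundary. A curve of length $\ell$ meets $O(\ell/\kappa+1)$ squares. So, for a small $\kappa$ depending only on $\Sigma$, each spreading support in the class lies in a union of squares of area at most $\Delta-2/(3\Sigma)$.

There are finitely many such unions, and each has bandwidth at most $2\Sigma$. Apply Theorem 1(1) to this family. For the second assertion, apply it to the unions of two members of the family, which have area at most $2\Delta-4/(3\Sigma)$. ∎

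**Remark.** (a) Theorems 1 and 10 are sharp in the worst case. An individual support may allow a lower rate. For example, $[0,\Delta/B]\times[0,B]$ is stably identified by $\sum_n\delta_{n/B}$, which has rate $B$. We make no claim about the size of the condition number $C_2/C_1$.

(b) The windows of Theorem 3 serve every choice of $N$ columns at once, while those of Theorems 8 and 9 depend on $\Gamma$. This dependence is unavoidable. By (5), every nonzero window $c$ fails for $\Gamma=\operatorname{supp}c\times\{0,1\}$. A window that serves all $\Gamma$ with $\|\tau\|_\infty\le2$ and $\|\tau\|_1\le N$ must therefore have more than $N/2$ nonzero entries.

## References

[1] N. Alon, B. Bukh, and B. Sudakov. Discrete Kakeya-type problems and small bases. *Israel J. Math.*, 174:285–301, 2009.

[2] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

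[3] P.A. Bello. Measurement of random time-variant linear channels. *IEEE Trans. Inform. Theory*, 15:469–475, 1969.

[4] B. Bollobás, S. Janson, and O. Riordan. On covering by translates of a set. *Random Structures Algorithms*, 38:33–67, 2011.

[5] K.C. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 59:1175–1187, 1991.

[6] R. Combes. An extension of McDiarmid's inequality. arXiv:1511.05240.

[7] R. Heckel and H. Bölcskei. Identification of sparse linear operators. *IEEE Trans. Inform. Theory*, 59(12):7985–8000, 2013.

[8] T. Kailath. Measurements on time-variant communication channels. *IRE Trans. Inform. Theory*, 8(5):229–236, 1962.

[9] W. Kozek and G.E. Pfander. Identification of operators with bandlimited symbols. *SIAM J. Math. Anal.*, 37(3):867–888, 2006.

[10] H.J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117:37–52, 1967.

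[11] J. Lawrence, G.E. Pfander, and D. Walnut. Linear independence of Gabor systems in finite dimensional vector spaces. *J. Fourier Anal. Appl.*, 11(6):715–726, 2005.

[12] R.-D. Malikiosis. A note on Gabor frames in finite dimensions. *Appl. Comput. Harmon. Anal.*, 38(2):318–330, 2015.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge Univ. Press, 1989.

[14] D.J. Newman. Complements of finite sets of integers. *Michigan Math. J.*, 14:481–486, 1967.

[15] S. Nitzan and A. Olevskii. Revisiting Landau's density theorems for Paley-Wiener spaces. *C. R. Math. Acad. Sci. Paris*, 350:509–512, 2012.

[16] G.E. Pfander and D. Walnut. Measurement of time-variant linear channels. *IEEE Trans. Inform. Theory*, 52(11):4808–4820, 2006.

[17] G.E. Pfander and D. Walnut. Sparse finite Gabor frames for operator sampling. In *Proc. Sampling Theory and Applications (SampTA)*, Bremen, 2013.

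[18] G.E. Pfander and D. Walnut. Sampling and reconstruction of operators. *IEEE Trans. Inform. Theory*, 62(1):435–458, 2016. arXiv:1503.00628.

[19] P. Stevenhagen and H.W. Lenstra, Jr. Chebotarëv and his density theorem. *Math. Intelligencer*, 18(2):26–37, 1996.
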